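# Sharp regularity thresholds for shifted inverse multigrid methods for the Maxwell eigenvalue problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study when two multigrid schemes for the Maxwell eigenvalue problem, Rayleigh quotient iteration and inverse iteration with fixed shift, stay optimal under uniform refinement. We treat a simple eigenvalue, lowest order edge elements and a sufficiently fine initial mesh. A scheme is called optimal if, on all levels, its error is at most a constant times the sum of the best approximation error and the mesh size. On a box in two or three dimensions, Rayleigh quotient iteration is optimal for all scalar $C^{0,s}$ coefficients if and only if $s\ge1/7$. For the fixed shift the threshold is $s=1$. In two dimensions with unit permittivity the thresholds are $1/10$ and $1/4$. For nonmagnetic media in convex domains, the known sufficient condition for optimality with a fixed shift is also necessary, unless the shift is exact. In a box with two dielectric layers, the fixed shift scheme is not optimal for almost every position of the interface.

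## 1. Introduction

The resonant frequencies of a cavity are given by the Maxwell eigenvalue problem, and edge elements are the standard tool for computing them (see, e.g., [5, 12]). On a fine mesh the discrete problem is expensive, partly because the curl operator has a large kernel.

The two grid method of [18] replaces a fine eigenvalue problem by a coarse one and a fine linear problem. Shifted versions were introduced in [13, 19], extended to many levels in [8, 20], and adapted to Maxwell's equations in [21]. Han [11] proposed two multigrid schemes for the Maxwell problem with discontinuous coefficients, each using one shifted solve per level. Let $\delta_n$ be the best approximation error of the eigenfunction on level $n$. It is proved in [11] that the errors of the eigenfunction and the eigenvalue are $O(\delta_n)$ and $O(\delta_n^2)$, provided that $\delta_n$ does not fall too fast. The essential hypotheses, from Conditions 3.2 and 3.3 there, are
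$$\delta_n\ge\delta_{n-1}^{3-\varepsilon}\quad\text{(Rayleigh quotient iteration)},\qquad \delta_n\ge\beta_0\delta_{n-1}\quad\text{(fixed shift)}.\tag{1.1}$$
A relation of the second kind is also used in [8]. The more recent solvers [14, 15] address a different question, namely contraction towards the discrete eigenpair on a given mesh.

The hypotheses (1.1) concern the unknown eigenfunction. Under uniform refinement they hold for smooth fields. To our knowledge, it has not been decided whether they hold, or whether they are needed, when the coefficients are rough.

In this paper we study both questions for a simple eigenvalue, lowest order elements, mesh sizes $h_n=2^{-n}$ and a sufficiently fine initial mesh. We call a scheme optimal if its eigenfunction error is $O(\delta_n+h_n)$. The term $h_n$ is redundant when one of the two coefficients is the identity. There are three main results.

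First, on a box with scalar $C^{0,s}$ permittivity $\epsilon$ and permeability $\mu$, a scheme is optimal for all such coefficients exactly when $s$ is at least the following value (Theorems 3.4 and 4.2).

| Coefficients | Rayleigh quotient iteration | Fixed shift |
|---|---|---|
| $\epsilon,\mu\in C^{0,s}$, dimension 2 or 3 | $1/7$ | $1$ |
| $\epsilon=1$, $\mu\in C^{0,s}$, dimension 2 | $1/10$ | $1/4$ |

At and above these values, (1.1) need not be assumed. Below them both error estimates can fail by a power of the mesh size.

Second, if the domain is convex and $\mu=I$, the second hypothesis in (1.1) is necessary for every bounded permittivity, unless the shift equals the exact eigenvalue (Theorem 3.6). For two dielectric layers it becomes a condition on the binary digits of the interface position, and almost every position violates it (Theorem 4.1).

Third, no fixed number of Rayleigh quotient steps per level removes the obstruction. With $m$ steps the threshold $1/7$ becomes $1/(3^{m+1}-2)$. For continuous coefficients the number of steps needed in the worst case is asymptotically $\log_3\log(1/h)$ (Theorem 4.3).

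The upper bounds come from an inequality that limits how suddenly the approximation error of a Hölder function can fall. The lower bounds use layered media. The idea of defeating a finite element method by a coefficient that oscillates on many scales is that of Babuška and Osborn [4]. In their examples the Galerkin solution is poor, whereas in ours it is accurate on the relevant levels and the multigrid iterate is not. These levels are sparse, as they must be (Remark 3.1).

Throughout, $x\lesssim y$ means $x\le Cy$ with $C$ independent of all mesh levels, including the initial one, and $x\simeq y$ means $x\lesssim y\lesssim x$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with the initial level fixed.

## 2. Preliminaries

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded connected Lipschitz polyhedron. The coefficients $\epsilon,\mu$ are real, symmetric, bounded and uniformly positive definite, and $\mu$ is scalar if $d=2$. The $L^2$ inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$.

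### 2.1. Weak form and regularity

On $V=H_0(\operatorname{curl},\Omega)$ put
$$a(v,w)=(\mu^{-1}\operatorname{curl}v,\operatorname{curl}w),\qquad\|v\|_\epsilon^2=(\epsilon v,v),\qquad\|v\|_A^2=a(v,v)+\|v\|_\epsilon^2 .$$
We fix a simple eigenvalue $\lambda>0$ and an eigenfunction $u$:
$$b(u,v):=a(u,v)-\lambda(\epsilon u,v)=0\quad\forall v\in V,\qquad\|u\|_\epsilon=1 .$$
Write $B=\operatorname{curl}u$ and $\mathcal H=\mu^{-1}B$. The Rayleigh quotient $R(v)=a(v,v)/\|v\|_\epsilon^2$ satisfies
$$R(v)-\lambda=b(v-u,v-u)\qquad\text{if }\|v\|_\epsilon=1.\tag{2.1}$$

Let $X$ be the $\epsilon$-orthogonal complement in $V$ of the curl-free fields, and let $P$ be the orthogonal projection onto $X$. The embedding $X\subset L^2$ is compact [17]. If $\Omega$ is convex and $\mu=I$, then $B\in H^1$ [2].

The next lemma is known, and we recall the argument of [1].

**Lemma 2.1.** *Let $\Omega$ be a box and let $\epsilon,\mu\in C^{0,s}(\overline\Omega)$ be scalar. If $0<s<1$, then $u,B\in C^{0,s}(\overline\Omega)$. If $s=1$, then $u,B\in H^1(\Omega)$. For $d=2$, $\mathcal H$ is Lipschitz in both cases.*

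*Proof.* Reflection in the faces gives periodic $C^{0,s}$ coefficients and periodic fields with $\operatorname{curl}u=\mu\mathcal H$ and $\operatorname{curl}\mathcal H=\lambda\epsilon u$. Write $u=\nabla\varphi+v$ with $\operatorname{div}v=0$. If $\mathcal H\in L^r$, $2\le r<\infty$, then $v\in W^{1,r}$. Moreover, $\operatorname{div}(\epsilon\nabla\varphi)=-\operatorname{div}(\epsilon v)$. By the interior $L^r$ and Schauder estimates [10, Chapters 5 and 7], $\nabla\varphi$ belongs to $L^r$ or to $C^{0,s}$ whenever $v$ does.

The same holds with $u$ and $\mathcal H$ exchanged; for $d=2$ one simply has $|\nabla\mathcal H|=\lambda\epsilon|u|$. Sobolev embedding now places both fields in $L^6$, then in every $L^r$, and finally in $C^{0,s}$. For $s=1$ use the interior $H^2$ estimate. ∎

### 2.2. Edge element discretizations and best approximation errors

Let $\pi_1,\pi_2,\dots$ be nested, uniformly shape-regular simplicial meshes whose elements have diameters $\simeq h_n=2^{-n}$. Let $V_n\subset V$ be the lowest order edge element space of the first family, $\mathcal I_n$ its canonical interpolation, and $\Pi_n$ the elementwise mean. Let $X_n$ be the $\epsilon$-orthogonal complement in $V_n$ of the curl-free fields of $V_n$. Put
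$$\delta_n=\inf_{v\in V_n}\|u-v\|_A,\qquad\bar\delta_n=\delta_n+h_n .$$
We use three known facts.

- **(F1)** There are uniformly $L^2$-bounded projections $\mathcal J_n$ that commute with curl and map onto $V_n$ and onto the Raviart–Thomas space with zero normal trace (the piecewise constants if $d=2$) [9].
- **(F2)** Every sequence $v_n\in X_n$ bounded in $V$ is relatively compact in $L^2$. The positive discrete eigenvalues converge to the positive exact ones, with multiplicity. For bounded coefficients this follows from (F1) and the compactness of $X\subset L^2$ [3, §3.6].
- **(F3)** If $\Omega$ is convex and $\epsilon=I$, then $\|v-Pv\|\lesssim h_n\|v\|_A$ for $v\in X_n$ [12, Lemma 4.5].

By (F2) there are $n_*$ and $\varrho>0$ with the following property. For $n\ge n_*$ there is a simple discrete eigenvalue $\lambda_n$, with $\lambda_n\to\lambda$, and every other discrete eigenvalue $\nu$, including zero, satisfies
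$$|\nu-\sigma|\simeq1+\nu\qquad\text{for }|\sigma-\lambda|\le\varrho.\tag{2.2}$$
Let $u_n$ be the eigenfunction for $\lambda_n$ with $\|u_n\|_\epsilon=1$ and $(\epsilon u,u_n)\ge0$, and put $e_n=u-u_n$.

On level $n$ we decompose $v\in V_n$ as
$$v=(\epsilon v,u_n)u_n+v^0+v^+,$$
where $v^0$ is curl-free and $v^+\in X_n$ is orthogonal to $u_n$. The decomposition is orthogonal for both $\|\cdot\|_\epsilon$ and $\|\cdot\|_A$. Expansion in discrete eigenfunctions and (2.2) give
$$\|v^0+v^+\|_A\lesssim\sup_{\psi\in V_n}\frac{|b(v-u,\psi)|}{\|\psi\|_A}.\tag{2.3}$$
Taking for $v$ the best approximation of $u$ and using (2.1), we recover the usual estimates
$$\|e_n\|_A\lesssim\delta_n,\qquad|\lambda_n-\lambda|\lesssim\delta_n^2.\tag{2.4}$$

The following lemma combines two known principles, the equivalence of local and global best approximation (cf. [7]) and the lower bound for piecewise polynomials (cf. [16]).

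**Lemma 2.2.** *We have $\bar\delta_n\simeq h_n+\|u-\Pi_nu\|+\|B-\Pi_nB\|$. If $\epsilon=I$ or $\mu=I$, then $\bar\delta_n\simeq\delta_n$.*

*Proof.* For $v\in V_n$, $\operatorname{curl}v$ is piecewise constant and $\|v-\Pi_nv\|\lesssim h_n\|\operatorname{curl}v\|$. This gives the lower bound for $\bar\delta_n$.

For the upper bound, let $F$ be a facet and let $S_F$ be the union of the adjacent elements. Green's formula for $u-\Pi_nu$, tested with a facet bubble, bounds the tangential jump (the trace if $F\subset\partial\Omega$):
$$h_n^{1/2}\|[\Pi_nu]_t\|_{L^2(F)}\lesssim\|u-\Pi_nu\|_{L^2(S_F)}+h_n\|B\|_{L^2(S_F)}.$$
Average the edge values of $\Pi_nu$ and set the boundary values to zero. This gives $v\in V_n$ with $\|u-v\|\lesssim\|u-\Pi_nu\|+h_n$. For $d=3$ the same argument applies to the normal jumps of $\Pi_nB$, since $B$ has zero divergence and zero normal trace. Hence (F1) yields
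$$\|u-\mathcal J_nu\|\lesssim\|u-\Pi_nu\|+h_n,\qquad\|\operatorname{curl}(u-\mathcal J_nu)\|\lesssim\|B-\Pi_nB\|.\tag{2.5}$$

Finally, $B\ne0$ has mean zero, so $B$ is not constant and $u$ is not a rigid motion. Put $f=B$ if $\mu=I$, and $f=u$ if $\epsilon=I$. Then $f\in H^1_{\rm loc}$. On an interior element $K$, $f$ lies within $Ch_n\|\nabla f-\Pi_n\nabla f\|_{L^2(K)}$ of an affine field with gradient $\Pi_n\nabla f$. Over a fixed interior subdomain these remainders have norm $o(h_n)$.

The affine field has distance $\gtrsim h_n\|\Pi_n\nabla f\|_{L^2(K)}$ from the constants, and distance $\gtrsim h_n\|\Pi_n\operatorname{sym}\nabla f\|_{L^2(K)}$ from the rigid motions. Fields of $V_n$ are piecewise rigid motions, so $\delta_n\gtrsim h_n$. ∎

We next determine which part of the Galerkin error dominates when $\delta_n$ is much larger than $h_n$. The first assertion is a qualitative form of the usual duality argument (cf. [6]).

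**Lemma 2.3.** *There is a sequence $\eta_n\to0$ such that*
$$|(\epsilon e_n,v)|\le\eta_n\bar\delta_n\|v\|_A\qquad\forall v\in X\cup X_n\cup X_{n+1}.\tag{2.6}$$
*Let $\Omega$ be convex. Along any subsequence with $h_n=o(\delta_n)$ the following hold.*

*(a) If $\mu=I$, then $\|e_n\|_\epsilon\ge(1-o(1))\delta_n$ and $\lambda-\lambda_n\simeq\delta_n^2$.*

*(b) If $\epsilon=I$, then $\lambda_n-\lambda\simeq\delta_n^2$.*

*Proof.* We have
$$b(e_n,v)=(\lambda-\lambda_n)(\epsilon u_n,v)\quad\forall v\in V_n,\qquad(\epsilon e_n,u)=\tfrac12\|e_n\|_\epsilon^2.\tag{2.7}$$
By (2.4), every weak limit point of $e_n/\bar\delta_n$ in $V$ lies in the eigenspace of $\lambda$ and is orthogonal to $u$. Thus $e_n/\bar\delta_n\rightharpoonup0$. The compactness of $X\subset L^2$ and (F2) give (2.6).

(a) Let $v$ be the $X_n$ component of $\mathcal J_nu-u_n$. By (2.5) and $B\in H^1$, we have $\|v\|_A\lesssim\bar\delta_n$ and $\|\operatorname{curl}(e_n-v)\|\lesssim h_n$. By (2.6) and (2.7), $a(e_n,v)=o(\delta_n^2)$. Therefore $a(e_n,e_n)=o(\delta_n^2)$. Both claims follow from $\|e_n\|_A\ge\delta_n$ and (2.1).

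(b) By (2.6) and (F3), $\|e_n\|^2=(e_n,Pe_n)+\|u_n-Pu_n\|^2=o(\delta_n^2)$. Conclude in the same way. ∎

## 3. Multigrid schemes under uniform refinement

### 3.1. Multigrid schemes

We recall the schemes of [11]. Our normalization differs from the one used there, which does not affect the shifts or the directions of the iterates.

**Scheme 3.1.** Rayleigh quotient iteration.

**Step 1.** On an initial level $n_0\ge n_*$, compute $w_{n_0}=u_{n_0}$.

**Step 2.** For $n=n_0+1,n_0+2,\dots$, put $\sigma_n=R(w_{n-1})$ and find $u'\in V_n$ with
$$a(u',v)-\sigma_n(\epsilon u',v)=(\epsilon w_{n-1},v)\qquad\forall v\in V_n .$$

**Step 3.** Put $w_n=\pm u'/\|u'\|_\epsilon$. The output on level $n$ is $(R(w_n),w_n)$.

**Scheme 3.2.** Inverse iteration with fixed shift. Choose $n_f\ge n_0$ and follow Scheme 3.1 up to level $n_f$. On all later levels use the shift $\sigma_n=\sigma:=R(w_{n_f})$.

The sign is chosen so that $(\epsilon w_n,u_n)\ge0$. If $\sigma_n=\lambda_n$, we take the limiting value $w_n=u_n$. We write
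$$\theta_n=\|w_n-u_n\|_A,\qquad\tau_n=|\sigma_n-\lambda_n|.$$

**Definition.** A scheme is *optimal* if $\sup_{n\ge n_0}\|w_n-u\|_A/\bar\delta_n<\infty$.

By (2.1), an optimal scheme also satisfies $|R(w_n)-\lambda|=O(\bar\delta_n^2)$. In what follows, "$n_0$ large" means that $n_0$ exceeds a bound depending on the problem but not on $n_f$.

### 3.2. Upper bounds for the error

Define the seminorm
$$|f|_n=\sup\{|(\epsilon f,v)|:\ v\in X_n,\ (\epsilon v,u_n)=0,\ \|v\|_A=1\}\le\|f\|_\epsilon .$$
The first lemma is a two-sided version of the basic estimate of [19, 20].

**Lemma 3.1.** *Let $f=w_{n-1}$, and suppose that $\|f-u_n\|_\epsilon\le1/2$ and $|\sigma_n-\lambda|\le\varrho$. Then*
$$\|w_n^0\|_\epsilon\simeq\tau_n\|f^0\|_\epsilon,\qquad\|w_n^+\|_A\simeq\tau_n|f|_n,\qquad\theta_n\simeq\tau_n(\|f^0\|_\epsilon+|f|_n),\tag{3.1}$$
*where all decompositions are taken on level $n$. Moreover,*
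$$R(w_n)-\lambda_n=-\lambda_n\|w_n^0\|_\epsilon^2+\bigl(a(w_n^+,w_n^+)-\lambda_n\|w_n^+\|_\epsilon^2\bigr).\tag{3.2}$$
*If $\lambda$ is the smallest positive eigenvalue, the last bracket is $\simeq\|w_n^+\|_A^2$.*

*Proof.* Expand $f=c_0u_n+\sum c_iv_i$ in $\epsilon$-orthonormal discrete eigenfunctions with eigenvalues $\nu_i$. Then $c_0\ge7/8$, and $w_n$ is the normalization of
$$u_n+\frac{\lambda_n-\sigma_n}{c_0}\sum_i\frac{c_i}{\nu_i-\sigma_n}v_i.\tag{3.3}$$
This vector has $\epsilon$-norm $\simeq1$. Since $|f|_n^2=\sum_{\nu_i>0}c_i^2/(1+\nu_i)$, the first two relations follow from (2.2). The third follows from $0\le1-(\epsilon w_n,u_n)\le\|w_n^0+w_n^+\|_\epsilon$. Orthogonality gives (3.2), and (2.2) gives the last assertion. ∎

Fix $L\ge64$ and introduce the envelopes
$$\omega_n=\max_{n_*\le j\le n}L^{j-n}\bar\delta_j,\qquad\zeta_n=\max_{n_*\le j\le n}L^{j-n}\|e_j\|_\epsilon .$$
Then $\omega_n$ decreases to zero, $\zeta_n\lesssim\omega_n$, $\omega_{n-1}\le L\omega_n$ and $\zeta_{n-1}\le L\zeta_n$. Constants may depend on $L$.

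**Theorem 3.2.** *For arbitrary coefficients and $n_0$ large, Lemma 3.1 applies on every level, and*
$$\theta_n\lesssim\omega_n^2\zeta_n\quad\text{for Scheme 3.1},\qquad\theta_n\lesssim\omega_{n_0}^2\zeta_n\quad\text{for Scheme 3.2}.$$

*Proof.* Suppose that $\theta_j\le\zeta_j$ for $n_0\le j<n$, as is true for $j=n_0$. Then $|R(w_j)-\lambda|\lesssim\omega_j^2$ and $\|w_{n-1}-u_n\|_\epsilon\lesssim\zeta_n$. Thus Lemma 3.1 applies and gives $\theta_n\lesssim\tau_n\zeta_n$. Here $\tau_n\lesssim\omega_n^2$ for Scheme 3.1, and $\tau_n\lesssim\omega_{n_0}^2$ for Scheme 3.2. For $n_0$ large it follows that $\theta_n\le\zeta_n$, which closes the induction. ∎

**Remark 3.1.** Both schemes satisfy $\|w_n-u\|_A\lesssim\omega_n$, so they inherit any bound $\bar\delta_n\lesssim h_n^r$ that is valid on all levels. Also $\omega_n=\max\{\bar\delta_n,\omega_{n-1}/L\}\ge2^{-n}$. Hence the levels with $\omega_n\ne\bar\delta_n$ have upper density at most $1/\log_2L$, and optimality can be lost only on those levels.

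It remains to compare the envelopes with $\bar\delta_n$. For $0<s\le1$ put
$$q=2+\frac1s,\qquad\gamma=\frac3q=\frac{3s}{2s+1}.$$
A Hölder function that is nearly piecewise constant must spread each jump over a layer of definite width. The next lemma measures the error made in these layers.

**Lemma 3.3.** *Let $j\le n$ and $K\in\pi_j$, and let $f$ have $C^{0,s}$ seminorm at most $\Lambda$ on $K$. Then*
$$\|f-\Pi_jf\|_{L^q(K)}^q\lesssim2^{dq(n-j)}\Lambda^{1/s}\,h_n\,\|f-\Pi_nf\|_{L^2(K)}^2 .$$

*Proof.* By homogeneity we may take $\Lambda=1$. Since $|f-\Pi_nf|^{1/s}\lesssim h_n$, the required bound holds for $f-\Pi_nf$. It remains to estimate $\Pi_nf-\Pi_jf$.

Let $T,T'\subset K$ be elements of $\pi_n$ with a common facet $F$. Denote the means of $f$ by $f_T,f_{T'}$ and put $J_F=|f_T-f_{T'}|\lesssim h_n^s$. At each $x\in F$, one of $|f(x)-f_T|$ and $|f(x)-f_{T'}|$ is at least $J_F/2$. That difference remains at least $J_F/4$ within distance $(J_F/4)^{1/s}$ of $x$.

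If $x$ lies in the concentric copy of $F$ of half the size, the normal segments from $x$ into $T$ and $T'$ have length $\gtrsim h_n\gtrsim J_F^{1/s}$. Integration along them gives
$$\|f-\Pi_nf\|_{L^2(T\cup T')}^2\gtrsim h_n^{d-1}J_F^q .$$

Put $N=2^{d(n-j)}$. There are $\lesssim N$ facets inside $K$, and any two elements in $K$ are joined by a chain through them. Thus $|\Pi_nf-\Pi_jf|\le\sum_FJ_F$ on $K$, and
$$\|\Pi_nf-\Pi_jf\|_{L^q(K)}^q\lesssim Nh_n^d\,N^{q-1}\sum_FJ_F^q\lesssim N^qh_n\|f-\Pi_nf\|_{L^2(K)}^2 .\qquad∎$$

**Theorem 3.4.** *For $n_0$ large, the estimate*
$$\|w_n-u\|_A\lesssim\bar\delta_n+\bar\delta_n^{\,p\gamma}\tag{3.4}$$
*holds in the following cases.*

*(a) With $p=3$ for Scheme 3.1 and $p=1$ for Scheme 3.2, if $u$ and $B$ are $C^{0,s}$ on each element of some $\pi_j$, or if $\Omega$ is a box and $\epsilon,\mu\in C^{0,s}(\overline\Omega)$ are scalar.*

*(b) With $p=4$ for Scheme 3.1 and $p=2$ for Scheme 3.2, if $d=2$, $\Omega$ is a rectangle, $\epsilon=1$ and $\mu\in C^{0,s}(\overline\Omega)$.*

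*In each case the scheme is optimal when $s\ge1/(3p-2)$.*

*Proof.* (a) For Lipschitz coefficients on a box, Lemmas 2.1 and 2.2 give $\omega_n\lesssim h_n$. In the remaining cases the fields are piecewise $C^{0,s}$ on $\pi_{n_*}$, after increasing $n_*$ if necessary. Lemmas 2.2 and 3.3 give, for $n_*\le j\le n$,
$$\bar\delta_j\lesssim h_j+8^{n-j}(h_n\bar\delta_n^2)^{1/q}\lesssim8^{n-j}\bar\delta_n^{\gamma}.$$
Thus in all cases
$$\omega_n\lesssim\bar\delta_n^{\gamma},\tag{3.5}$$
and (3.4) follows from Theorem 3.2.

(b) We may assume $s\le1/4$, so that $q\ge6$. Put
$$\mathcal H_j=\Pi_j\mathcal H,\qquad y_j=\bigl\|\mathcal H_j\,\Pi_j(|\mu-\Pi_j\mu|^2)\bigr\| .$$
Since $\mathcal H$ is Lipschitz, we have pointwise
$$|B-\Pi_jB-\mathcal H_j(\mu-\Pi_j\mu)|\lesssim h_j.\tag{3.6}$$
Since $\epsilon=1$, we have $u\in H^1$. The interpolant $v=\mathcal I_ju$ satisfies $\|u-v\|\lesssim h_j$ and $\operatorname{curl}v=\Pi_jB$. For $\psi\in V_j$, $\operatorname{curl}\psi$ is piecewise constant, so
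$$a(u-v,\psi)=\bigl((\mu^{-1}-(\Pi_j\mu)^{-1})(B-\Pi_jB),\operatorname{curl}\psi\bigr).$$
By (3.6), $|b(u-v,\psi)|\lesssim(h_j+y_j)\|\psi\|_A$. By (2.3), $u$ lies within $C(h_j+y_j)$ of a multiple of $u_j$ in $L^2$. Both are unit vectors, whence
$$\|e_j\|\lesssim h_j+y_j.\tag{3.7}$$
Jensen's inequality, the boundedness of $\mathcal H$, Lemma 3.3 and (3.6) on level $n$ give
$$y_j^{q/2}\lesssim\int_\Omega\mathcal H_j^2|\mu-\Pi_j\mu|^q\lesssim4^{q(n-j)}h_n\|\mathcal H_j(\mu-\Pi_n\mu)\|^2\lesssim4^{q(n-j)}h_n(\bar\delta_n+h_j)^2 .$$
The right side is $\lesssim4^{(q+1)(n-j)}\bar\delta_n^3$. Since $2\gamma\le1$, we obtain $h_j+y_j\lesssim64^{n-j}\bar\delta_n^{2\gamma}$, and so $\zeta_n\lesssim\bar\delta_n^{2\gamma}$. Together with (3.5) and Theorem 3.2, this proves (3.4).

The last assertion holds because $p\gamma\ge1$ is equivalent to $s\ge1/(3p-2)$. ∎

### 3.3. Lower bounds for the error

An infinite set of levels is called a *sequence of drops* if $\bar\delta_n=o(\bar\delta_{n-1})$ along it. Along such a sequence $h_{n-1}=o(\delta_{n-1})$, so Lemma 2.3 applies on level $n-1$.

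The next lemma shows that in a nonmagnetic medium the Galerkin error before a drop reappears in the kernel of curl on the next level. The error left by earlier solves cannot cancel it.

**Lemma 3.5.** *Let $\Omega$ be convex and $\mu=I$. Suppose that $\theta_{n-1}=O(\bar\delta_{n-1})$ along a sequence of drops. Then along it $f=w_{n-1}$ satisfies, on level $n$,*
$$\|f^0\|_\epsilon\ge(1-o(1))\bar\delta_{n-1},\qquad|f|_n\le\theta_{n-1}+o(\bar\delta_{n-1}).$$

*Proof.* Write
$$f-u_n=(w_{n-1}-u_{n-1})-e_{n-1}+e_n.$$
The bound for $|f|_n=|f-u_n|_n$ follows from (2.4) and (2.6).

Now take the $\epsilon$-inner product of this identity with $e_{n-1}$. The curl-free component of $w_{n-1}-u_{n-1}$ in $V_{n-1}$ is orthogonal to both $u$ and $u_{n-1}$, and so contributes nothing. By (2.6), its $X_{n-1}$ component contributes $o(\bar\delta_{n-1}^2)$. The same holds for the $X_n$ component of $f-u_n$, and by (2.4) for $e_n$. Hence
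$$(\epsilon f^0,e_{n-1})=-\|e_{n-1}\|_\epsilon^2+o(\bar\delta_{n-1}^2).$$
The Cauchy–Schwarz inequality and Lemma 2.3(a) complete the proof. ∎

**Theorem 3.6.** *Let $\Omega$ be convex, $\mu=I$, $\epsilon$ arbitrary and $n_0$ large. If $\sigma\ne\lambda$, then Scheme 3.2 is optimal if and only if $\inf_n\delta_n/\delta_{n-1}>0$.*

*Proof.* Recall that $\bar\delta_n\simeq\delta_n$. Sufficiency is essentially the result of [11]. It also follows from Theorem 3.2, since $\omega_n\lesssim\delta_n$ for large $L$.

Suppose that the infimum is zero and the scheme is optimal. Then there is a sequence of drops, and Lemma 3.5 applies to it. Since $\tau_n\to|\sigma-\lambda|>0$, (3.1) gives $\theta_n\gtrsim|\sigma-\lambda|\bar\delta_{n-1}$ far along this sequence. Thus $\theta_n/\bar\delta_n$ is unbounded, which contradicts optimality. ∎

We now bound the error of the computed eigenvalue from below. This needs a separate argument, because the two terms in (3.2) can have opposite signs.

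**Theorem 3.7.** *Let $\Omega$ be convex and $n_0$ large. Consider a sequence of drops along which $\omega_n\lesssim\bar\delta_{n-1}$. For both schemes and all large $n$ in this sequence, the following hold.*

*(a) If $\mu=I$, then $\lambda_n-R(w_n)\simeq\tau_n^2\bar\delta_{n-1}^2$.*

*(b) Let $\epsilon=I$, let $\lambda$ be the smallest positive eigenvalue, and let $\mu$ be constant on a ball in $\Omega$ on which $u\not\equiv0$. Assume that along the sequence $\bar\delta_n=o(\bar\delta_{n-1}^2)$ and, for Scheme 3.2, also $\zeta_n\lesssim\bar\delta_{n-1}^2$. Then $R(w_n)-\lambda_n\gtrsim\tau_n^2\bar\delta_{n-1}^4$.*

*In both cases $\tau_n\simeq\bar\delta_{n-1}^2$ for Scheme 3.1, and $\tau_n\to|\sigma-\lambda|$ for Scheme 3.2.*

*Proof.* For Scheme 3.1, Theorem 3.2 gives $\theta_{n-1}\lesssim\bar\delta_{n-1}^3$. Also
$$\sigma_n-\lambda_n=\lambda_{n-1}-\lambda+O(\theta_{n-1}^2+\bar\delta_n^2).$$
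Thus Lemma 2.3 gives the assertion on $\tau_n$. For Scheme 3.2 that assertion is clear. Put $f=w_{n-1}$.

(a) For both schemes $\theta_{n-1}\lesssim\omega_{n_0}^2\bar\delta_{n-1}$. By Lemma 3.5, for large $n$ we have $\|f^0\|_\epsilon\simeq\bar\delta_{n-1}$ and $|f|_n\lesssim\omega_{n_0}^2\bar\delta_{n-1}$. If $n_0$ is large, the first term in (3.2) therefore dominates, and (3.1) gives the claim.

(b) Choose a smooth field $\psi$, compactly supported in the ball, with $(u,\psi)=1$. Put $\Psi=\operatorname{curl}(\mu^{-1}\operatorname{curl}\psi)-\lambda\psi$. Then $\Psi$ is smooth and compactly supported, and $(v,\Psi)=b(v,\psi)$ for all $v\in V$. In particular $(u,\Psi)=0$, and
$$(u_{n-1},\Psi)=b(u_{n-1},\mathcal I_{n-1}\psi)+O(h_n)=(\lambda_{n-1}-\lambda)(1+o(1))+O(h_n).$$

Let $v=\mathcal I_n\Psi$. Then $\|v\|_A\lesssim1$ and $(v,u_n)=O(\bar\delta_n)$. By (F3), the curl-free component of $u_{n-1}$ on level $n$ satisfies $\|u_{n-1}^0\|\lesssim h_n$. Hence $(u_{n-1},v^+)=(u_{n-1},\Psi)+O(\bar\delta_n)$, and Lemma 2.3(b) gives
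$$|u_{n-1}|_n\gtrsim\bar\delta_{n-1}^2,\qquad\|u_{n-1}^0\|=o(\bar\delta_{n-1}^2).$$
By Theorem 3.2, both schemes satisfy $\theta_{n-1}\lesssim\omega_{n_0}^2\bar\delta_{n-1}^2$ for large $n$. So for $n_0$ large we have $|f|_n\gtrsim\bar\delta_{n-1}^2$ and $\|f^0\|\lesssim\omega_{n_0}^2\bar\delta_{n-1}^2$. Now the bracket in (3.2) dominates, and (3.1) gives the claim. ∎

## 4. Examples

In this section we construct media that attain the bounds of Section 3. Let $\Omega=(0,1)^{d-1}\times(0,\frac12)$, with last coordinate $z$. The mesh $\pi_n$ consists of cubes of side $h_n$, each divided into $d!$ simplices in the standard (Kuhn) way.

Given a function $c=c(z)$ with $1\le c\le c_{\max}\le2$, we consider the *dielectric* medium $(\epsilon,\mu)=(c,1)$ and the *magnetic* medium $(\epsilon,\mu)=(1,c)$.

Put $\phi=\prod_{i<d}\sin\pi x_i$ and $\kappa=(d-1)\pi^2$. Let $(\lambda,g)$, with $g>0$, be the first eigenpair of the Neumann problem
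$$-(\epsilon^{-1}g')'+\kappa\epsilon^{-1}g=\lambda\mu g\qquad\text{on }(0,\tfrac12).$$
Both $g$ and $\epsilon^{-1}g'$ are Lipschitz. Direct differentiation shows that, up to normalization,
$$u=\epsilon^{-1}g'\,\nabla\phi+\kappa\epsilon^{-1}g\phi\,\mathbf e_z,\qquad B=\lambda\mu g\operatorname{curl}(\phi\,\mathbf e_z)$$
is a Maxwell eigenfunction with eigenvalue $\lambda$.

The trial function $1$ gives $0<\lambda\le\kappa$. In vacuum the second positive Maxwell eigenvalue is $4\kappa$ for $d=2$ and $5\kappa/2$ for $d=3$. By the min-max principle on $V$ modulo curl-free fields, the second positive eigenvalue of our medium is at least
$$\frac{5\kappa}{2c_{\max}}>\kappa.\tag{4.1}$$
Thus $\lambda$ is simple and is the smallest positive eigenvalue. All examples refer to this eigenvalue.

Lipschitz factors can be frozen on each element at a cost $O(h_n)$, and the variances of $c$ and $1/c$ on an element are comparable. Lemma 2.2 therefore gives
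$$\delta_n\simeq\bar\delta_n\simeq h_n+\|G\,(c-\Pi_nc)\|,\tag{4.2}$$
where $G=\phi$ in the dielectric case and $G=|\nabla\phi|$ in the magnetic case.

***Example 4.1.*** Consider the dielectric medium with $c=1$ for $z<\alpha$ and $c=2$ for $z>\alpha$, where $0<\alpha<\frac12$. These coefficients are admissible in [11]. The meshes need not fit the interface. A *run* is a maximal block of equal digits in the binary expansion of $\alpha$.

**Theorem 4.1.** *Let $n_0$ be large.*

*(a) Scheme 3.1 is optimal for every $\alpha$.*

*(b) Scheme 3.2 is optimal if $\alpha$ is a dyadic rational or its runs have bounded length.*

*(c) For every other $\alpha$, if $\sigma\ne\lambda$, there are infinitely many levels along which Scheme 3.2 satisfies*
$$\lambda-R(w_n)\simeq(\sigma-\lambda)^2h_n,\qquad\text{whereas}\qquad\delta_n^2=o(h_n).$$

*(d) For almost every $\alpha$, Scheme 3.2 is not optimal for any choice of $n_f$.*

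*Proof.* Let $\ell_n=\operatorname{dist}(\alpha,h_n\mathbb Z)$. On a simplex cut by the interface, $\int|c-\Pi_nc|^2$ is comparable to the volume of the smaller part. The sum over the simplices of one cut cube is $\lesssim h_n^{d-1}\ell_n$. A simplex with a facet on the nearest horizontal grid plane gives the reverse bound. So (4.2) becomes
$$\delta_n^2\simeq h_n^2+\ell_n .$$
In particular $\omega_n\lesssim h_n^{1/2}$. For Scheme 3.1, Theorem 3.2 gives $\theta_n\lesssim h_n^{3/2}$, which proves (a).

If $\alpha$ is a dyadic rational, then $\delta_n\simeq h_n$. If all runs have length at most $k$, then $\ell_n\ge2^{-k-1}h_n$ and $\delta_n\simeq h_n^{1/2}$. In both cases $\omega_n\lesssim\delta_n$, which proves (b).

Suppose that a run occupies the digits $n+1,\dots,n+k$. Then $\alpha$ lies within $2^{-k}h_n$ of an odd multiple of $h_n$. Hence $\ell_n\le2^{-k}h_n$ and $\ell_{n-1}\ge h_n/2$. Runs of unbounded length therefore give a sequence of drops with $\bar\delta_{n-1}\simeq h_n^{1/2}\gtrsim\omega_n$. Theorem 3.7(a) and (2.4) prove (c).

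Almost every $\alpha$ has unbounded runs. By the Borel–Cantelli lemma, almost every $\alpha$ also has $\ell_n\ge h_n/n^2$ for all large $n$. Then $h_n=o(\delta_n)$, and Lemma 2.3(a) gives $\lambda-\lambda_n\simeq\delta_n^2$. The shift $\sigma$ is an output of Scheme 3.1, so $|\sigma-\lambda_{n_f}|\lesssim h_{n_f}^3$. Thus $\sigma<\lambda$ when $n_0$ is large, and (c) applies. ∎

For almost every $\alpha$ the loss in (c) is mild, since $h_n/\delta_n^2\lesssim n^2$. For $\alpha=\sum_{k\ge2}2^{-k!}$ it is a full order. On the levels $n=k!$ the eigenvalue error of Scheme 3.1 is $O(h_n^2)$, while that of Scheme 3.2 with $\sigma\ne\lambda$ is of exact order $h_n$.

***Example 4.2.*** Let $0<s<1$. For levels $N_1<N_2<\cdots$ and $h=h_{N_k}$, define an amplitude and a transition width by
$$t_k=h^\gamma,\qquad r_k=h^3/t_k^2 .$$
Then $t_k=r_k^s$, $r_k=o(h)$ and $N_kh=o(t_k)$. Let $\chi_k(z)=0$ for $z\le\frac14$. For $z\ge\frac14$ put
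$$\chi_k(z)=(-1)^i\min\{1,\operatorname{dist}(z,h\mathbb Z)/r_k\},\qquad ih\le z\le(i+1)h .$$
This is a square wave on the grid of level $N_k$ with its jumps smoothed. Choose $N_1$ so large, and the sequence so rapidly increasing, that
$$\sum_kt_k\le\frac1{10},\qquad\sum_{i<k}\frac{t_i}{r_i}\le N_k,\qquad\sum_{i>k}t_i\le h_{N_k}.\tag{4.3}$$
Set
$$c=\frac{11}{10}+\sum_kt_k\chi_k,\qquad\text{so that}\quad1\le c\le\frac65 .$$
The $r_k$ decrease at least geometrically, so
$$|c(z)-c(z')|\le\sum_k\min\{2r_k^s,\ r_k^{s-1}|z-z'|\}\lesssim|z-z'|^s .$$
Thus $c\in C^{0,s}$. The magnetic medium with this coefficient is also admissible in [11].

**Theorem 4.2.** *Consider one of the following cases:*

- *the dielectric medium, $d=2,3$, with $p=3$ for Scheme 3.1 and $p=1$ for Scheme 3.2;*
- *the magnetic medium, $d=2,3$, with $p=4$ for Scheme 3.1;*
- *the magnetic medium, $d=2$, with $p=2$ for Scheme 3.2.*

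*Let $s<1/(3p-2)$, so that $p\gamma<1$. Let $n_0$ be large, and for Scheme 3.2 let $\sigma\ne\lambda$. Then there is $C_0>0$ such that, for $n=N_k$ and all large $k$,*
$$\delta_n\lesssim nh_n,\qquad\|w_n-u\|_A\ge C_0h_n^{p\gamma},\qquad|R(w_n)-\lambda|\ge C_0h_n^{2p\gamma}.$$
*Hence the exponents in (3.4) and the four thresholds $1/7$, $1$, $1/10$, $1/4$ cannot be improved.*

*Proof.* Let $n=N_k$. By (4.3), the terms of $c$ with $i<k$ have total Lipschitz constant at most $n$, and those with $i>k$ have total size at most $h_n$. The function $\chi_k$ differs from a piecewise constant function on $\pi_n$ only on a set of measure $\lesssim r_k/h_n$. Since $t_k^2r_k/h_n=h_n^2$, (4.2) gives $\bar\delta_n\lesssim nh_n$.

For $j\le n$ we have
$$\|c-\Pi_jc\|_{L^\infty}\lesssim\min\{1,\ nh_j+t_k\},\tag{4.4}$$
so $\omega_n\lesssim nh_n+t_k\lesssim t_k$.

The horizontal midplane of a cube of level $n-1$ divides each of its simplices into two parts, each with volume fraction at least $2^{-d}$. In $\{z>\frac14\}$, $\chi_k$ equals $1$ on one part and $-1$ on the other, except on a fraction $o(1)$ of the volume. So (4.2) gives $\bar\delta_{n-1}\gtrsim t_k$. Altogether,
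$$\bar\delta_n\lesssim nh_n=o(t_k),\qquad\bar\delta_{n-1}\simeq\omega_n\simeq t_k.\tag{4.5}$$

In the dielectric case Theorem 3.7(a) now applies. In the magnetic cases $2\gamma<1$, so $\bar\delta_n=o(t_k^2)$, and $\mu$ is constant for $z<\frac14$. For $d=2$, (3.7) and (4.4) give $\|e_j\|\lesssim nh_j+t_k^2$, whence $\zeta_n\lesssim t_k^2$. So Theorem 3.7(b) applies.

In every case $|R(w_n)-\lambda_n|$ is at least a positive constant times $t_k^{2p}=h_n^{2p\gamma}$. On the other hand, $|\lambda_n-\lambda|\lesssim n^2h_n^2=o(h_n^{2p\gamma})$. This proves the bound for the eigenvalue, and (2.1) gives the bound for the eigenfunction.

Finally, the condition $\sigma\ne\lambda$ is met for arbitrarily fine initial meshes. By Lemma 2.3 it holds whenever $n_0=n_f=N_k-1$ with $k$ large. ∎

***Example 4.3.*** We finally modify Scheme 3.1 so that it makes $m_n\ge1$ steps on level $n$, updating the Rayleigh quotient after each solve. We keep the notation $w_n$ for the last iterate on level $n$.

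**Theorem 4.3.** *Let $n_0$ be large.*

*(a) If $m_n=m$ is fixed, the scheme is optimal for all scalar $C^{0,s}$ coefficients on the box if and only if $s\ge1/(3^{m+1}-2)$.*

*(b) If $m_n\ge\log_3n$, the scheme is optimal for all domains and coefficients of Section 2.*

*(c) There is a dielectric medium with continuous $c$ and the following property. If $\limsup m_n/\log_3n<1$, then along infinitely many levels*
$$|\lambda_n-\lambda|\lesssim n^2h_n^2,\qquad\text{but}\qquad\lambda-R(w_n)\ge h_n^{o(1)} .$$

*Proof.* Lemma 3.1 applies equally to a further step on the same level. By (3.1) and (3.2), such a step turns an error $\theta$ relative to $u_n$ into an error $\lesssim\theta^3$. So the induction in Theorem 3.2 remains valid and yields
$$\theta_n\le(C_1\omega_n)^{3^{m_n}},$$
with $C_1$ independent of the numbers $m_n$. Together with (3.5), this proves sufficiency in (a). If $C_1\omega_{n_0}\le\frac12$ and $3^{m_n}\ge n$, it gives $\theta_n\le h_n$, which proves (b).

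For the lower bounds we use the dielectric medium of Example 4.2. In (c) we replace the amplitudes by $t_k=1/N_k$, keeping $r_k=h_{N_k}^3/t_k^2$ and (4.3). Then $c$ is continuous, and the proof of (4.5) is unchanged.

Let $n=N_k$. As in Theorem 3.7, $\theta_{n-1}\lesssim t_k^3$, and the first shift on level $n$ has distance $\simeq t_k^2$ from $\lambda_n$. By Lemmas 3.1 and 3.5, the first iterate $w$ on this level satisfies
$$\|w^0\|_\epsilon\simeq t_k^3,\qquad\|w^+\|_A=o(t_k^3).$$

By (3.3), a further step with shift $\sigma'$ multiplies the ratio $\|w^+\|_A/\|w^0\|_\epsilon$ by at most $\max_\nu\sigma'/|\nu-\sigma'|$, where $\nu$ runs over the positive discrete eigenvalues other than $\lambda_n$. Since $c_{\max}=6/5$, (4.1) shows that the second positive eigenvalue exceeds $2\lambda$. All shifts on level $n$ tend to $\lambda$ uniformly, so this factor is at most one for large $k$.

The ratio therefore stays $o(1)$ throughout the level. By (3.2), $\lambda_n-R(w)\simeq\|w^0\|_\epsilon^2$ at each step. By (3.1), each step cubes $\|w^0\|_\epsilon$ up to a fixed factor. Hence, for some $C_2>0$,
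$$\lambda_n-R(w_n)\gtrsim(C_2t_k)^{2\cdot3^{m_n}} .$$

In (a), if $s<1/(3^{m+1}-2)$, then $3^m\gamma<1$, and the right side divided by $n^2h_n^2$ tends to infinity. In (c), we have $3^{m_n}\le n^\beta$ for some $\beta<1$ and all large $n$, so the right side is $2^{-o(n)}$. In both cases $|\lambda_n-\lambda|\lesssim\bar\delta_n^2\lesssim n^2h_n^2$, which completes the proof. ∎

**Remark 4.1.** For magnetic media in three dimensions our bounds do not meet. For Scheme 3.1 they place the threshold between $1/10$ and $1/7$. Elements of higher order and multiple eigenvalues are not treated here.
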